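# Private Local Rescaling: Near-Optimal Learning of Halfspaces with a Single Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that per-sample computation that is never released can remove the polynomial overhead in the dimension paid by known efficient private learners of halfspaces. For $n$ examples in $\mathbb R^d$ separable with margin $\rho$, we give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm that misclassifies $\tilde O(d/\epsilon)$ of them in expectation, where $\tilde O$ hides powers of $\log(n/(\rho\delta))$. This is optimal up to those factors, and it gives sample complexity $\tilde O(d/(\alpha\epsilon))$ for test error $\alpha$. The output is a majority vote of $O(\log n)$ halfspaces. For every fixed $\alpha>0$, a single halfspace achieves $\alpha n+\tilde O(d/\epsilon)$ errors. In our algorithm each sample randomly lowers its own learning rate during polynomially many hidden least-squares iterations, after which one Gaussian vector is released. The privacy analysis composes over the samples instead of the iterations.

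## 1 Introduction

Private optimization usually proceeds by clipping per-sample updates, releasing their noisy sum, and composing the privacy loss over iterations (Abadi et al., 2016). Clipping gives each sample its own learning rate, and every release consumes privacy budget. The DP-LSGD paper (Anonymous, n.d.) proposes to let each sample do more work between releases. Its aims are to compose less, to equalize the sizes of the updates, and to avoid restrictions on data heterogeneity.

We ask whether unreleased per-sample computation can improve the sample complexity of a basic learning problem by a polynomial factor. Halfspaces with a very small margin $\rho$ are a natural test. The exponential mechanism misclassifies $O(d\log(2/\rho)/\epsilon)$ examples, but no efficient implementation is known. Efficient methods pay a power of $1/\rho$ or a higher power of $d$. For example, the private rescaled perceptron of Ene et al. (2025) misclassifies $\tilde O(d^2/\epsilon)$ examples. There are two obstacles.

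**Geometry Is Expensive to Release:** Logarithmic dependence on $1/\rho$ requires repeated changes of the geometry. Privatizing each change makes the error grow with the number of changes, which is polynomial in $d$.

**Hidden Iterations Can Amplify Influence:** If the iterations are simply concealed, one sample can change which other samples are rescaled. Those changes affect later iterations, so the final model need not have small sensitivity.

We randomize the times at which samples change their learning rates. In the analysis, the adversary may see all of these times for every sample except its target.

**Contribution 1: Near-Optimal Error in Polynomial Time.** We obtain $\tilde O(d/\epsilon)$ training errors (Theorem 2) and test error $\tilde O(d/(\epsilon n))$ (Corollary 1). To our knowledge, this is the first polynomial-time private learner with nearly linear dependence on $d$ and polylogarithmic dependence on $1/\rho$.

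**Contribution 2: Composition over Samples.** We bound the effect of one sample on the entire histories of all the others (Lemma 3). The number of hidden iterations enters only through its logarithm.

**Contribution 3: Interpolating Linear Models.** With $\tilde O(d/\epsilon)$ samples, we fit a single linear model to 99% of any dataset that a linear model can fit (Corollary 2). No assumption on the distribution or conditioning of the features is needed.

### 1.1 Related Works

**Private Halfspaces and Linear Programs:** The inefficient benchmark follows from the generic learner of Kasiviswanathan et al. (2011). Nguyen et al. (2020) learn efficiently from $\tilde O(1/(\alpha\epsilon\rho^2))$ samples, which is preferable when $\rho\gg d^{-1/2}$. With logarithmic dependence on $1/\rho$, Kaplan et al. (2025) violate $\tilde O(d^5/\epsilon)$ constraints and Ene et al. (2025) violate $\tilde O(d^2/\epsilon)$. A recent preprint (arXiv:2612.27201) refines this approach and also privatizes the individual updates; we do not compare with it quantitatively. These algorithms output a single halfspace. Chu & Zhang (2026) show that $\Omega(d/\epsilon)$ violations are necessary even with additive slack.

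**Unreleased Geometry and Individual Accounting:** Gaussian noise shaped by a stable, unreleased covariance was used for mean estimation by Brown et al. (2023) and Kuditipudi et al. (2023), and for least squares by Brown et al. (2024). Our final step uses that idea. Protecting one person against the joint outputs of all others comes from joint differential privacy (Kearns et al., 2014). Our counters are related to the sparse vector technique (Dwork & Roth, 2014) and to individual privacy filters (Feldman & Zrnic, 2021).

**Reweighting Dynamics:** Without privacy, our process is a monotone form of iteratively reweighted least squares. It is related to the dynamics of Straszak & Vishnoi (2016) and the rescaling method of Chubanov (2015). Reweighting rows to cap their leverage appears in Cohen et al. (2015). Lemma 2 adapts the Rademacher–Menshov dyadic argument, and our boosting step follows the approach of Bun et al. (2020).

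## 2 Preliminaries

A dataset is a list $a_1,\dots,a_n\in\mathbb R^d$ with $\|a_j\|\le1$, where $n\ge2$ is public. A labeled example $(x_j,y_j)$ is stored as $a_j=y_jx_j$. The zero vector denotes an empty record, and indices range over nonempty records. The set of violated constraints is
$$V(w)=\{j:\langle a_j,w\rangle\le0\}.$$
We write $\|x\|_H^2=x^\top Hx$. Running time is measured in real arithmetic, with elementary functions and uniform and Gaussian sampling.

**Definition 1** (Differential Privacy). Two datasets are adjacent if one is obtained from the other by emptying one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all adjacent $D,D'$ and all events $O$,
$$\mathbb P(\mathcal M(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in O)+\delta .$$

Replacing a record takes two such steps. The following assumption is used only for utility.

**Assumption 1** (Margin). There is a unit vector $w^*$ with $\langle a_j,w^*\rangle\ge\rho$ for every nonempty record.

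Fix $\alpha,\delta,\rho\in(0,1)$ and put $B=\log(1/\rho)$. For a large absolute constant $C_0$, set
$$K=\Big\lceil C_0\log\frac{n(2+B)}{\alpha\delta}\Big\rceil,\qquad T=\Big\lceil\frac{800(K+B)}{\alpha}\Big\rceil,\qquad L=2T,$$
$$\gamma=\frac1{100KL},\qquad \Lambda=\frac{2K}{\gamma},\qquad \eta=\frac{10^{-16}}{K^{10}L^{7}} .$$
We choose $C_0$ so that $e^K$ exceeds each of the finitely many polynomials in $n,K,L,1/\delta$ that occur below.

Each sample has a *level* $\theta_j(t)\ge0$, and $e^{-\theta_j}$ plays the role of its learning rate. At time $t$ define
$$b_j=e^{-\theta_j}a_j,\qquad \mu=\eta^{-1}e^{-2\gamma\lfloor t/\gamma\rfloor},\qquad H=\mu I+\sum_jb_jb_j^\top,\qquad w=H^{-1}\sum_jb_j, \tag{1}$$
$$v_j=\langle b_j,w\rangle,\qquad P_{jk}=b_j^\top H^{-1}b_k,\qquad \tau_j=P_{jj},\qquad r_j=\big(\tau_je^{-\theta_j/L}/\eta\big)^K. \tag{2}$$
Thus $w$ is the ridge regression solution that tries to make every $v_j$ equal to $1$, and $\tau_j$ is the leverage of sample $j$.

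**Algorithm 1: Private Local Rescaling**

1. Initialize $\theta_j=0$ for every sample.
2. For $t\in[0,T]$, maintain (1), (2) and the counters
$$C_j(t)=\int_0^t(|v_j|+r_j)\,dt'.$$
3. During this time, let each level $\theta_j$ jump upward by $\gamma$ at random times, with intensity
$$h_j(t)=\exp\big(\Lambda(C_j(t)-\theta_j(t^-))\big).$$
If a level exceeds $L$, stop and output $0$.
4. Draw $s$ uniformly from $\{1,\dots,T\}$ and let $\bar w=\int_{s-1}^sw(t)\,dt$.
5. **Output** $\hat w\sim\mathcal N(\bar w,H(s)^{-1})$.

The quantities in (1) and (2) change at most $1+(n+1)L/\gamma$ times. Between changes each counter is linear, so the next jump can be sampled exactly by inverting an exponential integral. The running time is therefore polynomial in $n,d,B,1/\alpha$ and $\log(1/\delta)$.

## 3 Privacy and Utility of Local Rescaling

**Theorem 1** (Single Release). *Algorithm 1 is $(1,\delta)$-DP. If there are $m$ nonempty records and Assumption 1 holds, then*
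$$\mathbb E|V(\hat w)|\le\alpha m+\frac{6000\,d}{\eta}+1=\alpha m+O\Big(\frac{dK^{10}(K+B)^7}{\alpha^7}\Big).$$

The proof is in Appendices A–C. It has three steps.

i) The levels track the counters. The term $r_j$ then keeps every leverage below $9\eta$, and every counter stays below $L$.

ii) Fix all jump times and remove sample $i$. At each time, the other $v_j$ change by $O(\sqrt\eta\,|1-v_i|)$ in Euclidean norm. The integral of $|v_i|$ is bounded by the counter of sample $i$. A maximal inequality controls the changes in the $r_j$. Hence the vector of all other counters changes very little, and the random jump times conceal this change.

iii) The normal equations force $\sum_je^{-C_j}\langle a_j,w^*\rangle$ to decay at almost unit rate. The margin then forces every counter to reach almost $T$. Since $\sum_jv_j^2\le m$, most $v_j$ must be close to $1$ most of the time.

## 4 Near-Optimal Private Learning

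Subsampling gives any privacy level, and boosting removes the term $\alpha m$.

**Theorem 2** (Main Result). *Let $\epsilon\in(0,1]$. There are polynomial-time $(\epsilon,\delta)$-DP algorithms with the following guarantees under Assumption 1.*

*(a) The first outputs a majority vote of $O(\log n)$ halfspaces. With $K=\Theta(\log(n(2+B)/\delta))$, its expected number of training errors is*
$$O\Big(\frac{d\,K^{12}(K+B)^7}{\epsilon}\Big)=\tilde O\Big(\frac d\epsilon\Big).$$

*(b) The second outputs a single vector $\hat w$ with*
$$\mathbb E|V(\hat w)|\le2\alpha n+O\Big(\frac{d\,K^{10}(K+B)^7}{\alpha^7\epsilon}\Big).$$

**Corollary 1** (Test Error). *Given $n$ independent examples from any distribution separable with margin $\rho$, the classifier of Theorem 2(a) has expected test error $\tilde O(d/(\epsilon n))$.*

**Corollary 2** (Interpolating Linear Models). *Let each record consist of $x_j$ with $\|x_j\|\le1$ and an interval $I_j=[l_j,u_j]\subseteq[-R,R]$. Suppose some $w^\circ$ with $\|w^\circ\|\le R$ satisfies $\langle x_j,w^\circ\rangle\in I_j$ for all $j$. For $\nu\in(0,R]$, a polynomial-time $(\epsilon,\delta)$-DP algorithm outputs $w$ with*
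$$\mathbb E\,\big|\{j:\operatorname{dist}(\langle x_j,w\rangle,I_j)>\nu\}\big|\le4\alpha n+\frac{d}{\alpha^7\epsilon}\operatorname{polylog}\frac{nR}{\alpha\nu\delta}.$$

The intervals may be sublevel sets of arbitrary convex losses of the prediction. This covers the hinge loss, regression with bounded residuals, and realizable models with a known monotone link.

Theorem 2(a) is optimal up to its logarithmic factors. We include the standard argument for completeness.

**Proposition 1** (Lower Bound). *Let $\epsilon\le1$, $\delta\le\epsilon/500$, $\rho\le d^{-1/2}$ and $n\ge d\lceil1/\epsilon\rceil$. Every $(\epsilon,\delta)$-DP learner, whatever form its classifier takes, makes at least $d/(100\epsilon)$ expected training errors on some dataset with margin $\rho$.*

The proofs are in Appendix D.

## 5 Conclusion and Prospects

Efficient private learning of halfspaces can match the exponential mechanism up to logarithmic factors. The improvement comes from placing the randomness in unreleased per-sample learning rates, which allows many changes of geometry before a release.

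**Potential Limitations and Improvements:** Our results concern realizable linear models. The constants and logarithmic powers are not practical. The bound contains $\log^7(1/\rho)$, so earlier algorithms remain better when the margin is exponentially small in $d$. The purely additive bound also requires a majority vote. We leave open whether a single halfspace with $\tilde O(d/\epsilon)$ errors can be found efficiently when $n\gg d/\epsilon$.

## References

M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

Anonymous. Why DP "local" SGD: faster convergence in less composition with clipping bias reduction. Manuscript, n.d.

An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

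G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. COLT, 2024.

M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. COLT, 2020.

D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.

S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 2015.

M. Cohen et al. Uniform sampling for matrix approximation. ITCS, 2015.

C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. 2025.

V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC, 2025.

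S. Kasiviswanathan et al. What can we learn privately? *SIAM Journal on Computing*, 2011.

M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.

R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT, 2023.

H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.

D. Straszak, N. Vishnoi. IRLS and slime mold: equivalence and convergence. Preprint, 2016.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## A Deterministic Estimates

We analyze the process without the stopping rule in line 3. That rule is inactive on the good event of Appendix B.

Fix any path of jumps. Let $\zeta$ be the first time at which some sample either reaches $C_j-\theta_j\ge\gamma$ or jumps from a state with $C_j-\theta_j<-\gamma$. Put $\zeta=\infty$ if this does not happen by time $T$. **All times, integrals and suprema in this appendix are restricted to $[0,T]\cap[0,\zeta)$.** On this set,
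$$|C_j-\theta_j|\le2\gamma. \tag{3}$$

Taking the inner product of $Hw=\sum_jb_j$ with $w$ gives $\|v\|^2+\mu\|w\|^2=\sum_jv_j$. Hence
$$\|v\|^2\le\sum_jv_j,\qquad\|v\|\le\sqrt n,\qquad\mu\|w\|^2\le n/4. \tag{4}$$

**Lemma 1** (Levels and Leverages). *For every $j$,*
$$C_j\le L,\qquad\theta_j\le L,\qquad\tau_j\le9\eta,\qquad\dot C_j\le e^{K+2}.$$
*Moreover, $\sum_j\int r_j\,dt\le5dT/\eta$.*

*Proof.* Suppose $C_j(t)\ge t+\log n+1$. Then $\|b_j\|\le e^{-t}/n$ by (3), while $\mu\ge e^{-2t}/\eta$. By (4), $|v_j|\le1/2$. Also $\tau_j\le\eta/n^2$, so $r_j\le1/4$ and $\dot C_j<1$. It follows that $C_j(t)\le t+\log n+1$ at all times. Thus $C_j,\theta_j\le L$.

To bound leverages, define
$$\tilde H=\eta^{-1}e^{-2t}I+\sum_ke^{-2C_k}a_ka_k^\top,\qquad \tilde\tau_j=e^{-2C_j}a_j^\top\tilde H^{-1}a_j,\qquad g_j=\log\frac{\tilde\tau_j}{\eta}-\frac{C_j}{L}.$$
By (3), $e^{-4\gamma}H\preceq\tilde H\preceq e^{4\gamma}H$. Therefore
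$$|\log(\tau_j/\tilde\tau_j)|\le8\gamma,\qquad|\log r_j-Kg_j|\le10K\gamma. \tag{5}$$

Initially every $g_j\le0$. Suppose that at some time $j$ maximizes $g_j$ and $g_j\ge1$. By (5), $r_j\ge e^{K-1}$, and for every $k$,
$$r_k\le e^{20K\gamma}r_j\le\Big(1+\frac1{4L}\Big)r_j.$$
Put $M=\sqrt n+(1+\frac1{4L})r_j$. Then $M\ge1$ and $M\ge\dot C_k$ for all $k$, so $-\frac{d}{dt}\tilde H\preceq2M\tilde H$. Consequently,
$$\dot g_j\le2M-\Big(2+\frac1L\Big)r_j=2\sqrt n-\frac{r_j}{2L}<0.$$
The $g_j$ are continuous and piecewise continuously differentiable, so their maximum never exceeds $1$. Now (5) gives $\tau_j\le\eta e^{2+8\gamma}\le9\eta$ and $r_j\le e^{K+1}$. Hence $\dot C_j\le e^{K+2}$.

For the last claim, note that $-\frac d{dt}\log\det\tilde H\ge2\sum_jr_j\tilde\tau_j$. The total decrease of $\log\det\tilde H$ is at most $d(2T+\log(1+n\eta))\le3dT$. Whenever $\tau_j>\eta/e$, (5) gives $\tilde\tau_j\ge\eta/3$. These times contribute at most $4.5dT/\eta$ to $\sum_j\int r_j$. At all other times $r_j\le e^{-K}$, which contributes at most $nTe^{-K}\le1$. ∎

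At any one time, $\sum_jP_{ij}^2\le\tau_i$. The next lemma allows a different time for each $j$. It relies on the fact that levels only increase.

**Lemma 2** (Maximal Inequality). *For every $i$,*
$$\sum_j\sup_tP_{ij}(t)^2\le540K^2L\eta.$$

*Proof.* Divide time into at most $2L$ stretches, on each of which $\theta_i\in[\ell,\ell+1)$ for an integer $\ell$. Fix a stretch and put $b=e^{-\ell}a_i$. On this stretch,
$$|P_{ij}|\le|b_j^\top H^{-1}b|,\qquad b^\top H^{-1}b\le9e^2\eta\le67\eta.$$

Number the successive states in the stretch $1,\dots,N$, where $N\le1+(n+1)L/\gamma\le e^K$. Let $G_u=H_u^{-1}$ and $G_0=0$. These matrices increase in the positive semidefinite order.

For an integer interval $I=(u,u']$, put $D_I=G_{u'}-G_u$. Since $0\preceq D_I\preceq H_{u'}^{-1}$, we have $D_IH_{u'}D_I\preceq D_I$. Writing $b_j(I)$ for the value of $b_j$ in state $u'$, we obtain
$$\sum_j\langle b_j(I),D_Ib\rangle^2\le b^\top D_IH_{u'}D_Ib\le b^\top D_Ib. \tag{6}$$

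The dyadic intervals contained in $(0,N]$ have $J\le2K$ different lengths. Every $(0,u]$ is a disjoint union of at most $J$ of them. For each $I$ in this union, $b_j(u)$ is $b_j(I)$ multiplied by a number in $(0,1]$. Cauchy–Schwarz therefore gives
$$\max_u\langle b_j(u),G_ub\rangle^2\le J\sum_{I\text{ dyadic}}\langle b_j(I),D_Ib\rangle^2.$$
Sum over $j$ and apply (6). Intervals of a given length are disjoint, so the result is at most $J^2b^\top G_Nb\le268K^2\eta$. Summing over the stretches proves the lemma. ∎

Now fix a sample $i$. A prime denotes a quantity computed along the same path of levels with sample $i$ omitted from (1). For $j\ne i$, put $\Delta_j=\sup_t|C_j(t)-C'_j(t)|$.

**Lemma 3** (Sensitivity of All Counters). *We have*
$$\int\|w-w'\|_{H'}\,dt\le7L\sqrt\eta,\qquad\Lambda^2\sum_{j\ne i}\Delta_j^2\le\frac{10^{-5}}{K^2L^2}.$$

*Proof.* Since $H'=H-b_ib_i^\top$, the normal equations and the Sherman–Morrison formula give
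$$w-w'=(1-v_i)H'^{-1}b_i,\qquad b_i^\top H'^{-1}b_i=\frac{\tau_i}{1-\tau_i}\le10\eta,\qquad \tau'_j=\tau_j+\frac{P_{ij}^2}{1-\tau_i}.$$
By Lemma 1, $\int|1-v_i|\le T+L\le2L$. This proves the first claim.

Next, $\sum_{j\ne i}(v_j-v'_j)^2\le\|w-w'\|_{H'}^2$. Minkowski's inequality yields
$$\Big(\sum_{j\ne i}\Big(\int|v_j-v'_j|\Big)^2\Big)^{1/2}\le7L\sqrt\eta. \tag{7}$$

Put $x=\tau'_j/\tau_j-1$. Because $P_{ij}^2\le\tau_i\tau_j$, we have $0\le x\le10\eta$ and $|P_{ij}|\le9\eta$. Considering $\tau_j\le\eta$ and $\tau_j>\eta$ separately shows that $r_j/\tau_j\le(1+r_j)/\eta$. Thus
$$0\le r'_j-r_j=r_j\big((1+x)^K-1\big)\le2Kxr_j\le27K(1+r_j)|P_{ij}|.$$
Since $\int(1+r_j)\le2L$, we get $\int|r'_j-r_j|\le54KL\sup_t|P_{ij}|$. Combining this with (7) and Lemma 2,
$$\Big(\sum_{j\ne i}\Delta_j^2\Big)^{1/2}\le1400K^2L^{3/2}\sqrt\eta.$$
Substitute $\Lambda=200K^2L$ and the value of $\eta$. ∎

## B Proof of Theorem 1: Privacy

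We use two standard facts about counting processes $N_j$ with positive bounded predictable intensities $\lambda_j$ and no simultaneous jumps (Brémaud, 1981). First, for bounded predictable $f_j$,
$$\mathbb E\exp\Big(\sum_j\int f_j\,dN_j-\sum_j\int(e^{f_j}-1)\lambda_j\,dt\Big)\le1. \tag{8}$$
Second, the log likelihood ratio of their path law against the law with intensities $\lambda'_j$ is
$$\sum_j\Big(\int\log\frac{\lambda_j}{\lambda'_j}\,dN_j-\int(\lambda_j-\lambda'_j)\,dt\Big). \tag{9}$$
Our intensities are bounded on $[0,T]$ because $|v_j|\le\sqrt n$ and $\tau_j\le1$.

Let $D'$ be $D$ with record $i$ emptied. We define two laws on paths of all samples of $D$.

- Under $\mathbb Q$, each sample $j$ has intensity $h_j$.
- Under $\mathbb Q'$, each $j\ne i$ has intensity $h'_j=\exp(\Lambda(C'_j-\theta_j(t^-)))$, while sample $i$ still has intensity $h_i$.

The law $\mathbb Q$ is the process on $D$. Under $\mathbb Q'$, sample $i$ affects no other sample, so the others follow exactly the process on $D'$.

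Under both laws, $\zeta$ is defined using the unprimed counters. Put $\chi_j=\log(h_j/h'_j)$. Up to time $\zeta\wedge T$, Lemma 3 gives
$$|\chi_j|\le\Lambda\Delta_j\le\frac1{4K}. \tag{10}$$

### B.1 The Levels Track the Counters

Let $A_j=\int_0^{\zeta\wedge T}h_j\,dt$, and define the good event
$$\mathcal G=\{\zeta>T\text{ and }A_j\le6L/\gamma\text{ for all }j\}.$$

**Lemma 4.** *Under either law, $\mathcal G$ has probability at least $1-(n+1)e^{-K}$.*

*Proof.* By (10), the actual intensity $\lambda_j$ lies in $[h_j/e,\,eh_j]$ up to time $\zeta\wedge T$. By Lemma 1, sample $j$ jumps at most $L/\gamma+1$ times by then. Apply (8) with $f_j=-1$ up to that time and all other integrands zero. Except with probability $e^{-K}$,
$$\int_0^{\zeta\wedge T}\lambda_j\,dt\le2(L/\gamma+1+K).$$
This implies $A_j\le6L/\gamma$.

Initially $h_j=1$. Jumps decrease $h_j$, and between jumps $\dot h_j\le\Lambda e^{K+2}h_j$. So $A_j\le6L/\gamma$ implies
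$$h_j\le1+6\Lambda e^{K+2}L/\gamma<e^{2K}$$
up to time $\zeta\wedge T$. In particular, $C_j-\theta_j$ does not reach $\gamma$.

Finally, when $C_j-\theta_j<-\gamma$, the intensity is at most $e^{1-2K}$. The probability of any jump from such a state by time $\zeta\wedge T$ is at most $nTe^{1-2K}\le e^{-K}$. A union bound finishes the proof. ∎

On $\mathcal G$ no level exceeds $L$, so neither run stops early.

### B.2 Privacy of the Jump Times

By (9), the log likelihood ratio of the paths is
$$\mathcal L_1=\sum_{j\ne i}\Big(\int\chi_j\,dN_j-\int(1-e^{-\chi_j})h_j\,dt\Big).$$
On $\mathcal G$, under either law, Lemma 3 gives
$$\sum_{j\ne i}\int\lambda_j\chi_j^2\,dt\le\frac{6eL}{\gamma}\cdot\frac{10^{-5}}{K^2L^2}\le\frac1{32K}. \tag{11}$$

Let $u=4K$. For $|u\chi|\le1$,
$$e^{u\chi}-1-u(1-e^{-\chi})\le2u^2\chi^2.$$
Apply (8) with $f_j=u\chi_j$ for $j\ne i$, stopped at $\zeta\wedge T$. By (10), (11) and Markov's inequality,
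$$\mathbb Q(\mathcal G,\ \mathcal L_1>1/2)\le\exp\Big(-\frac u2+\frac{2u^2}{32K}\Big)=e^{-K}.$$
Exchanging $h_j$ and $h'_j$ gives $\mathbb Q'(\mathcal G,\ \mathcal L_1<-1/2)\le e^{-K}$.

### B.3 Privacy of the Release

Fix a path in $\mathcal G$ and the independent index $s$. In this subsection, $H,H',b_i,\tau_i$ are evaluated at time $s$. Put $z=\bar w-\bar w'$ and $\kappa=7L\sqrt\eta$. Since $H'(t)$ decreases with $t$, Lemma 3 gives $\|z\|_{H'}\le\kappa$. Also $\|b_i\|_{H'^{-1}}\le\kappa$.

At a point $y$, the log density ratio of $\mathcal N(\bar w,H^{-1})$ against $\mathcal N(\bar w',H'^{-1})$ is
$$\mathcal L_2=-\tfrac12\log(1-\tau_i)-\tfrac12X_1^2+X_2+\tfrac12\|z\|_{H'}^2,$$
where $X_1=\langle b_i,y-\bar w\rangle$ and $X_2=z^\top H'(y-\bar w)$.

Under either Gaussian, each of $X_1,X_2$ has mean at most $\kappa^2$ in absolute value and standard deviation at most $\kappa$. Except with probability $4e^{-K}$, both are therefore at most $\kappa^2+\kappa\sqrt{2K}\le1/10$ in absolute value. In that case $|\mathcal L_2|\le1/2$.

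In both directions, the log likelihood ratio of the path and the release together is thus at most $1$, except with probability $(n+6)e^{-K}\le\delta$. Discarding the path proves $(1,\delta)$-DP. ∎

## C Proof of Theorem 1: Utility

Fix a path in $\mathcal G$.

**Lemma 5** (Small Average Residual). *Under Assumption 1,*
$$\int_0^T\sum_j\big((1-v_j)^2+r_j\big)\,dt\le2m(K+B)+15dT/\eta.$$

*Proof.* Put $z_j=\langle a_j,w^*\rangle\in[\rho,1]$ and $Z=\sum_je^{-C_j}z_j$. The inner product of the normal equations with $w^*$ is
$$\sum_je^{-\theta_j}z_jv_j=\sum_je^{-\theta_j}z_j-\mu\langle w,w^*\rangle.$$
By (4), $\mu\|w\|\le\sqrt{\mu n}/2\le e^{-t}\sqrt{n/\eta}$. Using (3) and $\dot C_j\ge|v_j|$,
$$-\dot Z\ge e^{-2\gamma}\sum_je^{-\theta_j}z_j|v_j|\ge e^{-4\gamma}Z-e^{-t}\sqrt{n/\eta}.$$
With $c=e^{-4\gamma}$, this gives $\frac d{dt}(e^{ct}Z)\le\sqrt{n/\eta}$. Since $cT\ge T-1$,
$$Z(T)\le e^{1-T}\big(n+T\sqrt{n/\eta}\big)\le e^{K-T}.$$
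But $Z(T)\ge\rho e^{-C_j(T)}$ for every $j$. Hence $C_j(T)\ge T-K-B$, and Lemma 1 yields
$$\int_0^T\|v\|_1\,dt\ge m(T-K-B)-5dT/\eta.$$
Finally, (4) and the inequality $x^2\ge2|x|-1$ give
$$\sum_j(1-v_j)^2\le m-\|v\|^2\le2(m-\|v\|_1).$$
Integrate this and add the bound on $\sum_j\int r_j$. ∎

Call sample $j$ *good* if
$$\int_{s-1}^s\big((1-v_j)^2+r_j\big)\,dt\le\frac1{400}.$$
By Lemma 5 and the choice of $T$, the expected number of other samples, over the choice of $s$, is at most $\alpha m+6000d/\eta$.

For a good sample, $\int_{s-1}^s|1-v_j|\le1/20$. By (3), its level increases on $[s-1,s]$ by at most
$$1+\tfrac1{20}+\tfrac1{400}+4\gamma<\log3.$$
Thus $b_j(s-1)=q(t)b_j(t)$ with $q(t)\in[1,3]$ throughout this interval. It follows that
$$\langle b_j(s-1),\bar w\rangle=\int_{s-1}^sq\,v_j\,dt\ge1-\tfrac3{20}>\tfrac12.$$
The noise $\langle b_j(s-1),\hat w-\bar w\rangle$ is Gaussian with variance at most $9\tau_j(s)\le81\eta$. So a good sample is violated with probability at most $e^{-1/(648\eta)}\le e^{-K}$.

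These failures and the complement of $\mathcal G$ add at most $n(n+2)e^{-K}\le1$ expected violations. This completes the proof of Theorem 1. ∎

## D Proofs for Section 4

### D.1 Weighted Sampling

Let $p\le1/2$, and let each sample have a weight $\omega_j\in[0,1]$ determined by its own record and public information. Keep each sample independently with probability $p\omega_j$, empty the other records, and run Algorithm 1. Write $\omega(E)=\sum_{j\in E}\omega_j$ and $W=\sum_j\omega_j$.

**Lemma 6.** *This procedure is $(2p,\delta)$-DP. Under Assumption 1,*
$$\mathbb E\,\omega(V(\hat w))\le2\alpha W+k_0,\qquad k_0=O\big(d/(p\eta)\big).$$

*Proof.* Condition on which samples other than $i$ are kept. Let $Q$ and $Q'$ be the output laws with and without sample $i$, and put $p'=p\omega_i$. We must compare $Q'$ with $M=(1-p')Q'+p'Q$. By Theorem 1, for every event $O$,
$$\big(1-p'(1-1/e)\big)Q'(O)-p'\delta/e\le M(O)\le\big(1+p'(e-1)\big)Q'(O)+p'\delta.$$
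Since $p'\le p\le1/2$, this proves privacy.

Let $S$ be the kept set. By the Sauer–Shelah lemma, there are at most $(n+1)^d$ sets of the form $E=V(w)$. For each of them, independence gives
$$\mathbb E\exp\big(p\,\omega(E)/2-|E\cap S|\big)\le1.$$
Summing over $E$ and using Jensen's inequality,
$$\mathbb E\max_E\big(p\,\omega(E)/2-|E\cap S|\big)\le d\log(n+1).$$
Theorem 1 gives $\mathbb E|V(\hat w)\cap S|\le\alpha pW+6000d/\eta+1$. Combining the last two bounds proves the lemma. ∎

### D.2 Proof of Theorem 2

Part (b) is Lemma 6 with $\omega_j=1$ and $p=\epsilon/2$.

For part (a), run $J=2\lceil\log_2n\rceil+1$ rounds of the procedure, with $\alpha=1/14$, $p=\epsilon/(2J)$, and $\delta/J$ in place of $\delta$. Initially every sample is active and has weight $1/n$. Each round uses only active samples. After a round, an active sample multiplies its weight by $4$ if it is violated and by $1/2$ otherwise. If its weight exceeds $1$, it retires and its weight is frozen. Output the majority vote of the $J$ halfspaces.

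Given the previous outputs, each weight depends only on its own record. Basic composition therefore gives $(\epsilon,\delta)$-DP.

Consider a round with total active weight $W$. The expected change in the total weight of all samples is
$$-\tfrac12W+\tfrac72\,\mathbb E\,\omega(V(\hat w))\le\tfrac72k_0.$$
Every retired sample has weight above $1$. So the expected number of retired samples is at most $1+\frac72Jk_0=O(dJ^2/(\epsilon\eta))$.

Suppose a sample never retires and is violated in at least $(J+1)/2$ rounds. Its final weight is then at least $2^{(J+3)/2}/n>1$, a contradiction. Thus the majority classifies every unretired sample correctly. Since $J=O(K)$, the claimed bound follows. ∎

### D.3 Proofs of the Corollaries and the Lower Bound

*Corollary 1.* Majorities of $J$ halfspaces realize at most $\Pi=(2n+1)^{dJ}$ labelings of $2n$ points. The relative deviation bound (Vapnik, 1998) states that, with probability at least $1-\beta$, every classifier in such a class has test error at most twice its empirical error plus $O(\log(\Pi/\beta)/n)$. Integrate over $\beta$ and apply Theorem 2(a). ∎

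*Corollary 2.* Replace record $j$ by the two vectors
$$\tfrac13\big(x_j,\,-(l_j-\nu)/R\big),\qquad\tfrac13\big(-x_j,\,(u_j+\nu)/R\big)$$
in $\mathbb R^{d+1}$. They have norm at most $1$, and their margin in the direction $(w^\circ/R,1)$ is at least $\nu/(5R)$. Apply Theorem 2(b) to these $2n$ vectors with privacy parameters $(\epsilon/2,\delta/3)$. By group privacy, the result is $(\epsilon,\delta)$-DP for the original records.

Write the result as $(y,t)$. Output $w=Ry/t$ if $t>0$, and $0$ otherwise. If both constraints of record $j$ are satisfied, adding them shows that $t>0$. Dividing each by $t$ then gives $l_j-\nu<\langle x_j,w\rangle<u_j+\nu$. ∎

*Proposition 1.* Let $r=\lceil1/\epsilon\rceil$ and draw $y$ uniformly from $\{-1,1\}^d$. Take $r$ copies of each example $(e_j,y_j)$. This dataset has margin $d^{-1/2}$.

Flipping $y_j$ takes $2r$ adjacent steps, and $2r\epsilon\le4$. Let $\pi_j$ be the probability, averaged over $y$, that the learner misclassifies $e_j$. Group privacy gives
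$$1-\pi_j\le e^4\pi_j+2re^4\delta\le e^4\pi_j+0.44.$$
Hence $\pi_j\ge1/100$. The expected number of errors is at least $dr/100$ on average over $y$, and therefore for some $y$. ∎
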